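\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assum}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Convergence of Direction-oriented Multi-objective Learning:\\ A Short and Self-contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic multi-objective methods must learn from noisy gradients how to weight their objectives. SDMGrad, due to Xiao, Ban and Ji, does so with an inner loop of projected SGD. Their main theorem gives the rate $\tO((1+\lambda^2)K^{1/2}T^{-1/2})$ for $K$ nonconvex objectives, $T$ outer iterations and regularization coefficient $\lambda$, and its proof imports a last-iterate theorem for SGD. We give a short proof from first principles, with the same assumptions and parameters. A translation of the weights removes the regularizer from the algorithm. The last inner iterate is then controlled by one extremal choice: after a harmonic penalty is added, it is the best iterate, and it even beats the optimum. No suffix averages, moving reference points or Moreau envelopes are needed. The proof also repairs a step of the original argument that affects the dependence on $K$ and $\lambda$.
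\end{abstract}

\section{Introduction}
Multi-task learning and other problems with several criteria lead to stochastic multi-objective optimization (MOO),
\[
\min_{\theta\in\mathbb{R}^m}\big(L_1(\theta),\dots,L_K(\theta)\big),\qquad L_i(\theta)=\E_\xi[L_i(\theta;\xi)].
\]
The multiple gradient descent algorithm (MGDA) of \citet{desideri} descends along the shortest convex combination of the gradients. When computed from noisy gradients, this combination is biased. SDMGrad \citep{xiao} reduces the bias by running $S$ steps of projected SGD on the weights before each model update. It also tilts the update toward a preferred direction, with strength $\lambda$.

The main guarantee for SDMGrad is Theorem~1 of \citet{xiao}. Its difficulty is that the model update uses the \emph{last} inner iterate, whereas the textbook analysis of SGD controls only the best or the average one. The original proof, the only one we know, estimates the moments of the inner gradient term by term and then invokes the last-iterate theorem of \citet{shamir}. We show that the textbook one-step inequality is enough. Table~\ref{tab} compares the two proofs.

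\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Step & \citet{xiao} & This paper\\
\midrule
Moment estimates & three four-term expansions & Jensen's inequality\\
Second moment of inner gradient & $\cO((1+\lambda)^2K^2)$ & $\cO((1+\lambda)^2K)$\\
Last inner iterate & imported suffix-average recursion & one extremal choice\\
Optimality of the direction & two computations & one inequality\\
Error due to the inner loop & $\tO((1+\lambda)^{5/2}KT^{-1/2})$ & $\tO((1+\lambda)^{3/2}K^{1/2}T^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the main theorem. The last row includes the correction explained in Section~\ref{sec:conv}.}
\label{tab}
\end{table}

\subsection{Our Contributions}
\noindent\textbf{A formulation without the regularizer.} SDMGrad is double-sampling MGDA on a translated simplex. In these coordinates the preferred direction needs no estimates of its own.

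\smallskip
\noindent\textbf{The last iterate without a recursion.} We put the optimum and the late inner iterates in one list and minimize a penalized objective over that list. The one-step inequality of SGD rules out every minimizer but the last iterate.

\smallskip
\noindent\textbf{The theorem at full strength.} We obtain an explicit bound for all $\lambda\ge0$, all loop sizes and all outer step sizes. It implies the main theorem of \citet{xiao} and both of its corollaries. The whole proof of the theorem is Lemma~\ref{lem} and Sections~\ref{pf:prop}--\ref{pf:theo}.

\section{Related Works}
\textbf{Stochastic MOO.} We keep the plan of \citet{xiao}, which is to bound the inner error and then descend on a fixed weighted loss. \citet{modo} use such a loss to analyze MoDo, a single-loop method with double sampling. Later analyses include \citet{zhang24}, for MGDA under generalized smoothness, and \citet{chen26}, for methods that solve the sampled weight problem exactly. These concern other algorithms.

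\smallskip
\noindent\textbf{Last iterate of SGD.} The idea of comparing SGD with one of its own earlier iterates is due to \citet{zhang04} and \citet{shamir}, and we rely on it. The latter paper combines it with a recursion over suffix averages, which produces a harmonic sum, and with a separate bound on the full average. \citet{jain} pass between the best iterates of successive dyadic blocks. These are the arguments closest to ours, and our penalized minimum can be viewed as collapsing their recursions into one step.

A second line of work tracks a moving reference point \citep{zamani,liu}. \citet{grimmer} interpret an induction of this kind through Moreau envelopes, and \citet{condat} make the envelope itself the potential. These arguments carry an auxiliary sequence or function along the run, and gain generality or exact constants from it. The present theorem requires neither.

\section{Preliminaries}
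\subsection{The Direction-oriented Problem}
Let $\W\subset\mathbb{R}^K$ be the probability simplex. Let $G(\theta)$ be the matrix with columns $g_i(\theta)=\nabla L_i(\theta)$, and $G(\theta;\xi)$ its stochastic estimate, with columns $g_i(\theta;\xi)$. Fix $\lambda\ge0$ and a preference vector $\widetilde w\in\W$, and put $L_0=\sum_i\widetilde w_iL_i$ and $g_0=G\widetilde w$. The direction sought at the iterate $\theta_t$ is
\[
d_t^*=G(\theta_t)w_{t,\lambda}^*+\lambda g_0(\theta_t),\qquad
w_{t,\lambda}^*\in\arg\min_{w\in\W}\|G(\theta_t)w+\lambda g_0(\theta_t)\|^2 .
\]

\subsection{The SDMGrad Algorithm}
Outer iteration $t$ starts from the previous weights $w_{t,0}=w_{t-1,S}$, with $w_{0,0}\in\W$ arbitrary, and computes
\begin{align*}
w_{t,s+1}&=\Pi_\W\Big(w_{t,s}-\beta_s\,G(\theta_t;\xi)^\top\big(G(\theta_t;\xi')w_{t,s}+\lambda g_0(\theta_t;\xi')\big)\Big),\qquad 0\le s<S,\\
\theta_{t+1}&=\theta_t-\alpha\big(G(\theta_t;\zeta)w_{t,S}+\lambda g_0(\theta_t;\zeta)\big).
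\end{align*}
Here $\Pi$ is Euclidean projection, and the samples $\xi,\xi',\zeta$ are independent and drawn afresh at each step. We write $G_t=G(\theta_t)$, and $\E_t$ for expectation given the history before outer iteration $t$.

\section{Our Method}
\subsection{Translating the Weights}
Set
\[
a=1+\lambda,\qquad \V=\W+\lambda\widetilde w,\qquad v_{t,s}=w_{t,s}+\lambda\widetilde w .
\]
Projection commutes with translation, so the algorithm becomes
\begin{equation}\label{alg}
v_{t,s+1}=\Pi_\V\big(v_{t,s}-\beta_s\,G(\theta_t;\xi)^\top G(\theta_t;\xi')v_{t,s}\big),\qquad
\theta_{t+1}=\theta_t-\alpha\,G(\theta_t;\zeta)v_{t,S}.
\end{equation}
Points of $\V$ have nonnegative entries with sum $a$, and $\V$ has diameter at most $\sqrt2$ for every $\lambda$. The vector $d_t^*$ is the point of least norm in the convex set $G_t\V$. This set also contains $a\,g_0(\theta_t)$, because $a\widetilde w\in\V$.

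\subsection{Making the Last Iterate the Best One}
On average, the iterates of SGD after time $j$ are worse than iterate $j$ by at most a small amount $\eta$. We charge each iterate the penalty $\eta H_k$, where $k$ is the number of steps that remain, $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$. The reason for this choice is the identity
\begin{equation}\label{harm}
\sum_{i=0}^{k-1}(H_k-H_i)=k,
\end{equation}
which holds because $1/r$ occurs exactly $r$ times on the left, for $1\le r\le k$. Thus the later iterates save $\eta$ in penalty on average, which pays for their loss, and the penalized minimum is attained at the end. Section~\ref{pf:prop} gives the precise argument.

\section{Main Results}
\subsection{Definitions and Assumptions}
The definitions and assumptions are those of \citet{xiao}.
\begin{definition}
A random point $\theta$ is $\epsilon$-accurate Pareto stationary when $\E\min_{w\in\W}\|G(\theta)w\|^2\le\epsilon$. The conflict-avoidant (CA) distance at iteration $t$ is $\|\E_t[G(\theta_t;\zeta)v_{t,S}]-d_t^*\|$.
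\end{definition}
\begin{assum}\label{A1}
Each gradient $g_i$ is $\ell$-Lipschitz.
\end{assum}
\begin{assum}\label{A2}
For all $i$ and $\theta$, $\E_\xi\, g_i(\theta;\xi)=g_i(\theta)$ and $\E_\xi\|g_i(\theta;\xi)-g_i(\theta)\|^2\le\sigma^2$.
\end{assum}
\begin{assum}\label{A3}
For all $\theta$, $\|G(\theta)\|\le C_g$ in operator norm.
\end{assum}
As in the telescoping step of the original proof, $\Delta=L_0(\theta_0)-\inf L_0$ is taken to be finite. (For $\lambda=0$ the algorithm does not involve $\widetilde w$, so any one $L_i$ may serve as $L_0$.) We put
\[
M^2=C_g^2+\sigma^2,\qquad B^2=Ka^2M^4 .
\]
The notation $\cO$ treats $\ell,\sigma,C_g,\Delta$ and the step constant $c$ below as fixed, and $\tO$ also hides logarithms.

\subsection{Convergence Analysis with Nonconvex Objectives}\label{sec:conv}
We begin with the inner loop. The value of $\beta_0$, which the rule $c/\sqrt s$ leaves undefined, plays no role.

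\begin{prop}\label{prop}
Under Assumptions~\ref{A2}--\ref{A3}, let $S\ge1$ and $\beta_s=c/\sqrt s$ with $c>0$. Then
\[
\E_t\|G_tv_{t,S}-d_t^*\|^2\le\delta^2:=4\Big(\frac1c+cB^2\Big)\frac{1+\log S}{\sqrt S}.
\]
In particular, by Jensen's inequality, the CA distance is at most $\delta$.
\end{prop}

The error $\delta$ enters the outer loop additively.

\begin{theo}[SDMGrad]\label{theo}
Under Assumptions~\ref{A1}--\ref{A3}, let $\beta_s=c/\sqrt s$. For all $\lambda\ge0$, $\alpha>0$ and $S,T\ge1$,
\begin{equation}\label{main}
\frac1T\sum_{t=0}^{T-1}\E\|d_t^*\|^2\le\frac{a\Delta}{\alpha T}+\frac{\ell\alpha a^3M^2}{2}+\sqrt2\,C_g\delta .
\end{equation}
In particular, $\alpha=\Theta((1+\lambda)^{-1}K^{-1/2}T^{-1/2})$ and $S=\Theta((1+\lambda)^{-2}T^2)$ give
\begin{equation}\label{rate}
\frac1T\sum_{t=0}^{T-1}\E\|G(\theta_t)w_{t,\lambda}^*+\lambda g_0(\theta_t)\|^2=\tO\big((1+\lambda^2)K^{1/2}T^{-1/2}\big).
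\end{equation}
\end{theo}

Statement \eqref{rate} is Theorem~1 of \citet{xiao}. Their two corollaries follow with the same $\alpha$ and $S$.

\begin{coro}[Constant $\lambda$]\label{c1}
For constant $\lambda$, a uniformly chosen iterate is $\epsilon$-accurate Pareto stationary after $T=\tO(K\epsilon^{-2})$ outer iterations. This takes $\tO(K^3\epsilon^{-6})$ samples per objective, and the CA distance is $\tO(\epsilon)$.
\end{coro}

\begin{coro}[Increasing $\lambda$]\label{c2}
For $\lambda=\Theta(T^{1/2})$ we have $\frac1T\sum_{t<T}\E\|g_0(\theta_t)\|^2=\cO(K^{1/2}T^{-1/2})$. Accuracy $\epsilon$ takes $\cO(K^2\epsilon^{-4})$ samples per objective, and the CA distance is at most $\sqrt2\,C_g$.
\end{coro}

\noindent\textbf{Dependence on $K$ and $\lambda$.} Theorem~2 in the arXiv version of \citet{shamir} prints its hypothesis as $\E\|\hat g\|\le G^2$, while its proof uses $\E\|\hat g\|^2\le G^2$. \citet{xiao} apply the printed form, so their constant $C_1=\cO(aK)$ should appear squared. With this correction their inner-loop term is $\tO(a^{5/2}KT^{-1/2})$, which exceeds \eqref{rate} by a factor $\sqrt{aK}$. Theorem~\ref{theo} shows that the stated rate is nevertheless true. Jensen's inequality saves $\sqrt K$, and using the diameter of $G_t\V$ in place of the norms of its points saves $a$.

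\smallskip
\noindent\textbf{Objective sampling.} Our proof uses only that the stochastic columns are unbiased with second moment at most $M^2$. The variant SDMGrad-OS keeps each column with probability $1/\gamma$ and multiplies it by $\gamma$, so \eqref{main} holds for it with $\gamma M^2$ in place of $M^2$ throughout. For constant $\lambda$, the choices $\alpha=\Theta((\gamma KT)^{-1/2})$ and $S=\Theta(\gamma^2T^2)$ give the rate $\tO(\sqrt{\gamma K/T})$. Theorem~2 of \citet{xiao} states this rate for the shorter loop $S=\Theta(\gamma^{-2}T^2)$. For that loop our bound is larger by a factor $\gamma$, and we do not claim their dependence on $\gamma$.

\section{Conclusion}
After a translation of the weights, the main convergence theorem for SDMGrad follows from the one-step inequality of projected SGD, the optimality condition for a point of least norm, and the descent lemma. A single penalized minimum replaces the last-iterate theorem on which the original proof depends.

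\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Detailed Proofs}
We first record two elementary facts.

\begin{lemma}\label{lem}
Fix $\theta$, write $G=G(\theta)$, and let $d^*$ be the point of least norm in $G\V$. Under Assumptions~\ref{A2}--\ref{A3}, for all $v\in\V$ and $x,y\in G\V$,
\begin{gather}
\E\|G(\theta;\xi)v\|^2\le a^2M^2,\qquad \E\|G(\theta;\xi)^\top G(\theta;\xi')v\|^2\le B^2,\label{mom}\\
\langle x,y\rangle\ge\|d^*\|^2+\langle x-d^*,y-d^*\rangle.\label{geo}
\end{gather}
\end{lemma}
\begin{proof}
Each column of $G(\theta;\xi)$ has second moment at most $M^2$. By Jensen's inequality, so does their convex combination $G(\theta;\xi)v/a$. By Cauchy--Schwarz and independence, each of the $K$ entries $\langle g_i(\theta;\xi),G(\theta;\xi')v\rangle$ then has second moment at most $a^2M^4$. This proves \eqref{mom}. In \eqref{geo}, the left side minus the right side is $\langle d^*,x-d^*\rangle+\langle d^*,y-d^*\rangle$. Both terms are nonnegative by the optimality of $d^*$.
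\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}
\begin{proof}
Condition on the history before outer iteration $t$ and drop the index $t$. For the analysis only, run the inner loop one more step to define $v_{S+1}$. The stochastic gradient in \eqref{alg} has conditional mean $G^\top Gv_s$. Let $u\in\V$ be determined before the samples of step $s$ are drawn. The inequality $\|x\|^2-\|y\|^2\le2\langle x,x-y\rangle$, nonexpansiveness of $\Pi_\V$ and \eqref{mom} give the usual one-step bound
\begin{align}
\beta_s\,\E\big[\|Gv_s\|^2-\|Gu\|^2\big]&\le2\beta_s\,\E\langle G^\top Gv_s,v_s-u\rangle\nonumber\\
&\le\E\|v_s-u\|^2-\E\|v_{s+1}-u\|^2+\beta_s^2B^2.\label{step}
\end{align}

\noindent\textbf{The list.} Let $p=\lceil S/2\rceil-1$. We list an optimum followed by the second half of the iterates: choose $u_p\in\V$ with $Gu_p=d^*$, and let $u_s=v_s$ for $p<s\le S$. Put
\[
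f_s=\E\|Gu_s\|^2,\qquad \beta=\frac c{\sqrt S},\qquad \eta=\frac{4(1/c+cB^2)}{\sqrt S}.
\]
Note that $\beta\le\beta_s\le\sqrt2\beta$ for $p<s\le S$. For $p\le j<S$, summing \eqref{step} with $u=u_j$ yields
\begin{equation}\label{sum}
\sum_{s=j+1}^{S}\beta_s(f_s-f_j)\le\E\|v_{j+1}-u_j\|^2+2\beta^2B^2(S-j)\le\beta\eta\,(S-j).
\end{equation}
For the last inequality, note that $\beta\eta=4/S+4\beta^2B^2$. If $j>p$, the distance term comes from a single step and is at most $\beta_j^2B^2\le2\beta^2B^2$. If $j=p$, it is at most $2\le4(S-p)/S$.

\smallskip
\noindent\textbf{The extremal choice.} Let $j$ be the largest minimizer of $f_s+\eta H_{S-s}$ over $p\le s\le S$. If $j<S$, then $f_s-f_j>\eta(H_{S-j}-H_{S-s})>0$ for all $j<s\le S$. By $\beta_s\ge\beta$ and \eqref{harm}, the left side of \eqref{sum} then exceeds $\beta\eta(S-j)$, a contradiction. Hence $j=S$, and comparison with $s=p$ gives
\[
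\E\|Gv_S\|^2-\|d^*\|^2=f_S-f_p\le\eta H_{S-p}\le\eta(1+\log S)=\delta^2 .
\]
By \eqref{geo} with $x=y=Gv_S$, the left side is at least $\E\|Gv_S-d^*\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo}}\label{pf:theo}
\begin{proof}
The vectors $x=a\,g_0(\theta_t)$ and $y=\E_t[G(\theta_t;\zeta)v_{t,S}]=G_t\E_t[v_{t,S}]$ lie in $G_t\V$, whose diameter is at most $\sqrt2\,C_g$. Proposition~\ref{prop} gives $\|y-d_t^*\|\le\delta$, so \eqref{geo} implies
\[
a\langle g_0(\theta_t),y\rangle\ge\|d_t^*\|^2-\sqrt2\,C_g\delta .
\]
Since $\nabla L_0=g_0$ is $\ell$-Lipschitz, \eqref{alg} and \eqref{mom} now give
\[
\E_tL_0(\theta_{t+1})\le L_0(\theta_t)-\frac\alpha a\big(\|d_t^*\|^2-\sqrt2\,C_g\delta\big)+\frac{\ell\alpha^2a^2M^2}{2}.
\]
Take expectations, sum over $t<T$ and multiply by $a/(\alpha T)$ to obtain \eqref{main}.

For $\alpha=\Theta(a^{-1}(KT)^{-1/2})$ and $S=\Theta(T^2/a^2)$, the three terms of \eqref{main} are
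\begin{equation}\label{terms}
\cO\big(a^2\sqrt{K/T}\big),\qquad \cO\big(a^2/\sqrt{KT}\big),\qquad \cO\big(a^{3/2}\sqrt{K(1+\log T)/T}\big).
\end{equation}
As $1\le a^2\le2(1+\lambda^2)$, this proves \eqref{rate}.
\end{proof}

\subsection{Proof of Corollary~\ref{c1}}
\begin{proof}
Since $\V/a\subseteq\W$, we have $\min_{w\in\W}\|G_tw\|\le\|d_t^*\|/a$. By \eqref{rate}, accuracy $\epsilon$ is reached with $T$ of order $K\epsilon^{-2}$ up to logarithms. Then each objective uses $T(2S+1)=\tO(K^3\epsilon^{-6})$ samples, and $\delta=\tO(\sqrt{K/T})=\tO(\epsilon)$.
\end{proof}

\subsection{Proof of Corollary~\ref{c2}}
\begin{proof}
The diameter of $G_t\V$ bounds the CA distance, and it also gives $a^2\|g_0(\theta_t)\|^2\le2\|d_t^*\|^2+4C_g^2$. Take expectations, average over $t$ and divide by $a^2=\Theta(T)$. By \eqref{terms} the result is $\cO(\sqrt{K/T})$, because $(1+\log T)/a$ is bounded. Finally $S=\Theta(T)$, so $T=\cO(K\epsilon^{-2})$ iterations use $\cO(K^2\epsilon^{-4})$ samples per objective.
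\end{proof}

\end{document}
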